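\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\var{\operatorname{var}}
\def\cov{\operatorname{cov}}
\def\cM{\mathcal{M}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cV{\mathcal{V}}
\def\ii{\mathrm{i}}
\newcommand{\qed}{\hfill$\blacksquare$}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1.}\ }

\begin{document}

\title{\Large\bf The Information Bound for Control Function Assisted IPW Testing of a Secondary Outcome in Case-Control Genome Scans}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a single regression of a secondary outcome in a case-control study, inverse probability weighting (IPW) cannot be improved without modeling assumptions that involve the primary disease. We show that this is no longer so in a scan of $M$ genetic variants, and we find the information bound for the scan. The familywise error rate must be controlled for every disease mechanism. Each variant has a vector $v$ of control function means, and each distribution $F$ of genetic effects determines an effective number of tests $N_F(v)$. To first order, no valid procedure can discover a variant whose expected IPW $z$-score is below $\{2\log N_F(v)\}^{1/2}$, even if the procedure is designed for the true $F$. One procedure, given neither $F$ nor a disease model, attains this threshold for all $F$ at once, with an arbitrarily small proportional increase in sample size. The results cover the identity, log and logit links, linkage disequilibrium, and more variants than subjects. We evaluate the bound for sparse effects, for polygenic effects, and for effects that obey a working model unknown to the analyst.
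\end{abstract}

\section{Introduction}

Genome-wide case-control studies are often reused to search for single nucleotide polymorphisms (SNPs) associated with a trait other than the disease that determined the sampling. Because cases are overrepresented, an ordinary regression of this secondary outcome need not reflect the association in the population. The method of correction can decide what is discovered. In the analysis of body mass index in a diabetes study by \citet{Sofer2014}, one SNP in the FTO gene had a multiplicity-adjusted $p$-value of 0.007 under a parametric likelihood, and of 0.273 under inverse probability weighting (IPW).

IPW requires only the sampling fractions \citep{Richardson2007,Monsees2009}. More precise estimators model the disease or its relation to the secondary outcome \citep{Lin2009,Tchetgen2014,Ma2016}, and \citet{Li2012} average two such estimators adaptively. \citet{Sofer2014} subtract from the IPW estimating function a control function, which has mean zero under a disease model. Their Corollary 1 says that this gains nothing when the disease model is unrestricted. \citet{Lumley2017} shows, for two-phase samples, that model checking does not remove the difficulty: a misspecification too small to be detected reliably can cancel the gain in precision.

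These negative results concern one regression, and a scan contains many. In studies of gene-environment interaction, independent auxiliary statistics are used to screen or weight robust tests \citep{Murcray2009,Dai2012,Hsu2012}. General methods that use side information under familywise error control are given by \citet{Wasserman2006}, \citet{Ignatiadis2021} and \citet{Duan2020}. \citet{Ling2026} combine biased and unbiased estimates by fitting a common distribution to the biases. This work shows that gains are possible. To our knowledge, it does not determine how large they can be, or give a procedure that cannot be improved.

Here we determine which SNPs can be discovered by a procedure that makes no more assumptions about the disease than IPW does. The control functions are not subtracted from the IPW statistic. They are used to replace $M$ in the Bonferroni threshold by an effective number of tests, which depends on the distribution of effects across the genome. We prove that no valid procedure passes the resulting threshold, and we construct one procedure that reaches it for every such distribution. Thus a competitor gains nothing, to first order, from being told the true distribution of effects. In particular, our procedure has the first-order power of the Bonferroni test from any correct working model under which IPW is at least one-third efficient, although it is not given the model. Reweighting the Bonferroni test cannot achieve this in general.

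We borrow several ideas. The bound is a one-sided modulus of continuity in the sense of \citet{Donoho1988} and \citet{DonohoLiu1991}. Optimizing over a confidence set for a mixing distribution is the localization device of \citet{Ignatiadis2022}. Bounding the number of null hypotheses from observations that look null goes back at least to \citet{Storey2002}, and hiding a small group of effects in a large one to \citet{Ingster1997} and \citet{DonohoJin2004}. The normal approximation is too coarse for our confidence set. We avoid it by using the correspondence between Poisson products and Gaussian exponentials of \citet{Dynkin1983}.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:theory} gives the bound, the procedure and its properties. Section~\ref{sec:examples} evaluates the bound, and Section~\ref{sec:discussion} discusses its scope. Proofs are in the Appendix.

\section{Model}\label{sec:model}

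Let $D$ be the disease indicator, $Y$ the secondary outcome, and $X$ a vector of covariates that includes an intercept. Write $O=(D,Y,X)$, and let $G_1,\ldots,G_M\in\{0,1,2\}$ be the genotypes. Selection depends only on $D$, with probability proportional to a known $\pi(D)$. We observe $n$ independent subjects from the resulting case-control law $P$. Weighting $P$ by $1/\pi(D)$ gives the population law. Moments are taken under $P$ unless we say otherwise.

Let $g$ be the identity, log or logit link. The population coefficient $\beta_j$ of SNP $j$ is defined by
\[
\E\big[\pi(D)^{-1}(G_j,X^T)^T\{Y-g^{-1}(\beta_jG_j+\eta_j^TX)\}\big]=0 .
\]
Let $\eta_0$ solve the corresponding equation without a SNP, and put $a_1(O)=\pi(D)^{-1}\{Y-g^{-1}(\eta_0^TX)\}$. The hypothesis $\beta_j=0$ is then
\[
H_j:\quad \cov\{G_j,a_1(O)\}=0 .
\]
The analyst chooses further functions $a_2(O),\ldots,a_d(O)$, for instance $D$ and $DY$. For binary $Y$ and no covariates, these two, $a_1$ and the constant span all functions of $O$. Let $s(O)\in\R^d$ be obtained by centering $a=(a_1,\ldots,a_d)$ and applying the Gram--Schmidt process, so that $\E s=0$, $\E ss^T=I$, and $s_1$ is proportional to $a_1$.

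Fix an integer $B\ge7$, and put $\epsilon=1/B$ and $m=\lfloor(1-6\epsilon)n\rfloor$. We shall compare our procedure, which uses $n$ subjects, with all procedures that use $m$ subjects. The integer $B$ may be arbitrarily large. With $\tau_j^2=\var(G_j)$, the \emph{effect} of SNP $j$ is
\[
\theta_j=(b_j,v_j)=m^{1/2}\cov\{G_j,s(O)\}/\tau_j\in\R\times\R^{d-1}.
\]
For a weak effect, $b_j$ is the expected IPW score statistic from $m$ subjects, and in all cases $H_j$ says that $b_j=0$. We call the products of the centered genotype with $s_2,\ldots,s_d$ \emph{control functions}. Their scaled means $v_j$ are nuisance parameters. A disease model would restrict $\theta_j$, and we impose no such restriction.

Write $\ell=\log M$. All limits are as $M\to\infty$, with $n\ge M^{1/C_0}$ and with $C_0$, $B$, $d$ and the dimension of $X$ fixed. The model $\cM$ consists of all laws $P$ that satisfy two conditions.
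\begin{enumerate}
\item[(C1)] The quantities $|Y|$, $|X|$, $|a|$, $|\eta_0|$, $\pi$ and $1/\pi$ are at most $C_0$. The variances $\tau_j^2$ and the eigenvalues of $\E XX^T$ and $\var(a)$ are at least $1/C_0$.
\item[(C2)] The population covariance matrix of $(G_1,G_1^2,\ldots,G_M,G_M^2)$ has norm at most $\kappa=\exp(C_0\ell^{1/2})$.
\end{enumerate}
Condition (C2) involves the genotypes only. It holds if the genome consists of independent blocks of at most $\kappa/5$ SNPs, with any linkage disequilibrium within blocks. Apart from (C1), the law of $(D,Y,X)$ given the genome is arbitrary. A multiple testing procedure is \emph{valid at level $\alpha$} if
\[
\limsup_{M\to\infty}\ \sup_{P\in\cM}P(\text{some true $H_j$ is rejected})\le\alpha .
\]

\section{Semiparametric theory}\label{sec:theory}

We first define the effective number of tests. We then show that it limits every valid procedure, and construct a procedure that reaches the limit.

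\subsection{The effective number of tests}

Let $\varphi(x)=\exp(-|x|^2/2)$ in any dimension. For a measure $\Gamma$ of mass $M$ on $\R^d$, define
\[
\lambda_\Gamma(z)=\int\varphi(z-\theta')\,d\Gamma(\theta'),\qquad
\lambda^0_\Gamma(v)=\int_{\{b'=0\}}\varphi(v-v')\,d\Gamma(b',v').
\]
Suppose $\Gamma$ is $\Gamma_P=\sum_j\delta_{\theta_j}$. In the normal approximation, and up to constants, $\lambda_\Gamma(z)$ is the expected number of SNPs with statistics near $z$, and $\lambda^0_\Gamma(v)$ is the expected number of null SNPs with control statistics near $v$. We measure distance on the scale of the noise in such counts:
\[
\rho(\Gamma,\Gamma')=\sup_{z\in\R^d}\big|\lambda_\Gamma(z)^{1/2}-\lambda_{\Gamma'}(z)^{1/2}\big| .
\]

An \emph{architecture} is any probability measure $F$ on $\{|\theta|\le\ell/4\}$ with $M\int|\theta|^2dF\le m\ell^2$. It may depend on $M$. Significance thresholds are of order $\ell^{1/2}$, so the first restriction allows effects far above them. The second allows the squared correlations between SNPs and phenotypes to sum to $\ell^2$, whereas for uncorrelated SNPs this sum is at most $d$. Let $\cG$ be the set of measures $\Gamma$ of mass $M$ on $\{|\theta|\le\ell\}$ with $\int|\theta|^2d\Gamma\le2m\ell^2$. The \emph{effective number of tests} is
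\begin{equation}\label{eq:N}
N_F(v)=1+\sup\big\{\lambda^0_\Gamma(v):\ \Gamma\in\cG,\ \rho(\Gamma,MF)\le1\big\}.
\end{equation}
It counts the null SNPs that could appear near $v$ in a genome that looks like $F$. It lies between $1$ and $M+1$.

\subsection{The information bound}

Fix any law of $O$, and any genotype distribution $p$, that satisfy (C1). Let $\gamma(x)$ be the genotype $x$ standardized under $p$. Given effects $\theta_1,\ldots,\theta_M$, let the SNPs be independent given $O$, with
\begin{equation}\label{eq:sub}
P(G_j=x\mid O)=p(x)\big\{1+m^{-1/2}\gamma(x)\,\theta_j^Ts(O)\big\}.
\end{equation}
Then SNP $j$ has effect exactly $\theta_j$. This family plays the part of a least favorable submodel. The \emph{power against $(F,\theta)$} is the probability of rejecting $H_J$ under (\ref{eq:sub}), when $J$ is uniform on $\{1,\ldots,M\}$, $\theta_J=\theta$, and the other effects are drawn independently from $F$.

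\head{Theorem 1}\textit{Let $F$ be an architecture, and let $\theta=(b,v)$, which may depend on $M$, satisfy $|\theta|\le\ell/4$ and
\[
b^2\le2\log N_F(v)-\ell^{3/4}.
\]
Every procedure that uses $m$ subjects and is valid at level $\alpha$ has power at most $\alpha+o(1)$ against $(F,\theta)$.}

\medskip
The procedure in Theorem 1 may use all individual-level data. It may also depend on $F$, $\theta$, $p$ and the law of $O$.

\subsection{The efficient procedure}\label{sec:procedure}

To reach the bound we must estimate $\lambda_{\Gamma_P}(z)$ to within about its square root. Near the origin this calls for relative error about $M^{-1/2}$, while the error of a normal approximation can be of order $n^{-1/2}$. Step 3 below therefore uses an estimator that needs no such approximation. Put $L=\exp(\ell^{2/3})$.

\begin{enumerate}
\item From the first $\lfloor\epsilon n\rfloor$ subjects, estimate $\eta_0$ by IPW. Use their sample moments to form estimates $\wh s$ of $s$ and $\wh\tau_j$ of $\tau_j$.

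\item Draw $K$ from the Poisson distribution with mean $\nu=(1-2\epsilon)n/B$, and form $K$ groups of $B$ of the remaining subjects. Let $c_{kj}\in\R^d$ be the sample covariance of $G_j$ and $\wh s(O)$ in group $k$, with divisor $B-1$. Put
\[
\psi_{kj}=\frac{m^{1/2}}{\nu\wh\tau_j}\,c_{kj},\qquad Z_j=(U_j,V_j)=\sum_{k=1}^K\psi_{kj}.
\]
Here $U_j$ is an IPW score statistic and $V_j$ is the vector of control statistics.

\item Let $\wh\cA$ be the set of $j$ with $\|\sum_k\psi_{kj}\psi_{kj}^T\|\le1-2\epsilon$. Put
\[
\wh\varphi_j(z)=\Big\{\prod_{k=1}^K(1-\psi_{kj}^T\nabla)\Big\}\varphi(z),\qquad
\wh\lambda(z)=\max\Big\{0,\sum_{j\in\wh\cA}\wh\varphi_j(z)\Big\}.
\]

\item Let $\cC$ be the set of measures $\Gamma$ of mass $M$ on $\R^d$ such that
\begin{gather*}
\sup_{|z|\le2\ell}\big|\lambda_\Gamma(z)^{1/2}-\wh\lambda(z)^{1/2}\big|\le L,\qquad \int|\theta|^2d\Gamma\le Lm,\\
\Gamma(|\theta|>\ell)\le\#\{j:|Z_j|>\ell/2\}.
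\end{gather*}
Put $\wh N(v)=1+\sup_{\Gamma\in\cC}\lambda_\Gamma^0(v)$. If $|v|>\ell$ or $\cC$ is empty, put $\wh N(v)=M+1$ instead.

\item Reject $H_j$ if
\begin{equation}\label{eq:rule}
U_j^2\ge2(1-\epsilon)\log\{L\wh N(V_j)\}.
\end{equation}
\end{enumerate}
If the estimates in Step 1 do not exist, or there are too few subjects for Step 2, nothing is rejected. The optimization in Step 4 is a linear program over measures. Its feasible set is weakly compact and its objective is upper semicontinuous, so $\wh N$ is measurable.

\subsection{Asymptotic properties}

Say that $P$ \emph{follows} the architecture $F$ if $\max_j|\theta_j|\le\ell/4$ and $\rho(\Gamma_P,MF)\le L$. This concerns the effects only, and $P$ need not have the form (\ref{eq:sub}). Effects drawn independently from $F$ follow $F$ with probability tending to one.

\head{Theorem 2}\textit{The procedure of Section~\ref{sec:procedure} has the following properties.
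\begin{enumerate}
\item[(a)] Its familywise error rate tends to zero, uniformly over $\cM$.
\item[(b)] It rejects $H_j$ with probability tending to one, uniformly over architectures $F$, laws $P\in\cM$ that follow $F$, and SNPs $j$ with
\[
b_j^2\ge2(1-\epsilon)\log N_F(v_j)+\ell^{3/4}.
\]
\end{enumerate}}

By (a), its discoveries can be added to those of any valid IPW analysis without changing the asymptotic level. Together the two theorems give the main result.

\head{Corollary 1}\textit{Let $F$ be any architecture, and let $\theta=(b,v)$ satisfy $|\theta|\le\ell/4$ and $|b|\ge\ell^{2/5}$. Suppose that some procedure using $m$ subjects is valid at level $\alpha$, and that its power against $(F,\theta)$ has lower limit greater than $\alpha$. Then the power of (\ref{eq:rule}) against $(F,\theta)$ tends to one.}

\medskip
The restriction $|b|\ge\ell^{2/5}$ excludes only effects that are negligible beside the Bonferroni threshold $(2\ell)^{1/2}$. In this sense the procedure is asymptotically uniformly most powerful.

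\section{Efficiency under specific architectures}\label{sec:examples}

Fix $\sigma\in[0,1]$ and suppose that $M^\sigma\le m$. We consider genomes in which at most about $M^\sigma$ SNPs have a nonzero effect.

\subsection{Sparse effects and unknown working models}

Let $\theta=(2\ell)^{1/2}\bar\theta$, where $\bar\theta=(\bar b,\bar v)$ is fixed and $\bar b\ne0$. Call $\theta$ \emph{discoverable} under $F$ if $b^2-2\log N_F(v)\ge c\ell$ for some $c>0$ and all large $M$. Call it \emph{undiscoverable} if this difference is at most $-c\ell$. Theorems 1 and 2 justify the terms. For comparison, the threshold for IPW with the Bonferroni correction is $\bar b^2=1$.

To first order, a working model confines the effects to a subspace $\cV$ of $\R^d$. Write the first coordinate vector as
\begin{equation}\label{eq:split}
e_1=r^{1/2}t+(1-r)^{1/2}w,\qquad t\in\cV,\quad w\perp\cV,\quad |t|=|w|=1,
\end{equation}
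and suppose that $0<r<1$. Under the model, $w^TZ_j$ has mean zero, as a control function does in \citet{Sofer2014}. Removing it from $U_j$ leaves a multiple of $t^TZ_j$, whose mean is $b_j/r^{1/2}$. Thus $r$ is the relative efficiency of IPW, and the model-based Bonferroni test has threshold $\bar b^2=r$.

Let $\cF(\sigma)$ be the class of architectures with $F(\theta\ne0)\le M^{\sigma-1}$. Let $\cF(\sigma,\cV)$ consist of those supported within distance $M^{-\sigma/4}$ of $\cV$. This tolerance covers departures from $\cV$ of order $|\theta|^2m^{-1/2}$, such as arise from the curvature of a smooth model.

\head{Theorem 3}\textit{
\begin{enumerate}
\item[(a)] The effect $\theta$ is discoverable under every $F\in\cF(\sigma)$ if $|\bar\theta|>1$ and $\bar b^2>\sigma$.
\item[(b)] An effect $\theta\in\cV$ is discoverable under every $F\in\cF(\sigma,\cV)$ if
\[
|\bar\theta|>1\quad\text{and}\quad\bar b^2>\sigma\max\Big\{r,\frac{1+r}{4}\Big\}.
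\]
\end{enumerate}
In each part, if either inequality is strictly reversed, then $\theta$ is undiscoverable under some $F$ in the class.}

\medskip
For small $\sigma$, part (a) says that the whole length of $\theta$ counts towards genome-wide significance, although only $b$ is being tested.

\head{Corollary 2}\textit{Consider the worst case over $\cF(\sigma,\cV)$. If $r\ge1/3$, every $\theta\in\cV$ above the threshold of the model-based Bonferroni test is discoverable, and the boundary in Theorem 3(b) cannot be improved even by a procedure that is valid only under the working model. If $r<1/3$, $\sigma=1$ and $\theta$ is parallel to $t$, validity over $\cM$ multiplies the required squared effect by exactly $(1+r)/(4r)$, to first order. The corresponding factor for IPW is $1/r$.}

\medskip
As an example, take no covariates, $(a_2,a_3)=(D,DY)$, and equal variances of $Y$ in cases and controls. Put $Y_c=Y-\E(Y\mid D)$. Suppose each SNP shifts the mean of $Y$ equally in the two groups, so that the selection bias function of \citet{Tchetgen2014} is constant. To first order, this says that $\theta^Ts$ lies in the span of $D-\E D$ and $Y_c$. Let $\varpi(D)$ be $1/\pi(D)$ normalized to have mean one. Then $a_1$ is proportional to $\varpi Y_c$ plus a function of $D$, and so $r\ge1/\E\varpi^2\ge1/\max\varpi$. When cases are oversampled, the last quantity is at least $P(D=0)$. Hence $r\ge1/3$ in every such study with at most two cases per control.

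Part (b) is out of reach for Bonferroni tests whose weights sum to one and are computed symmetrically from the control statistics. If $M^\sigma/2$ SNPs share the effect $\theta$, each has weight $O_p(M^{-\sigma})$, and so these tests need $\bar b^2\ge\sigma$.

\subsection{Polygenic effects}

The bound can also be evaluated when no working model holds. Let $F$ give probability $M^{\sigma-1}/2$ to the $N(0,\Sigma)$ distribution conditioned on $|\theta|\le\ell/4$, and the remaining probability to zero. Suppose the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0\ell]$. Partition $\Sigma$ according to $(b,v)$, and put $S=\Sigma_{22}-\Sigma_{21}\Sigma_{12}/\Sigma_{11}$.

\head{Theorem 4}\textit{For $|v|=O(\ell^{1/2})$, define
\[
T(v)=\max\big\{0,\ 2\ell-|v|^2,\ 2\sigma\ell-v^T(I+S)^{-1}v\big\},\qquad u_*=-\Sigma_{12}(I+S)^{-1}v/\Sigma_{11}.
\]
Then $T(v)-O(\ell^{1/2})\le2\log N_F(v)\le\max\{T(v),u_*^2\}+O(1)$.}

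\medskip
The sharp threshold for $b^2$ is therefore $T(v)$ whenever $u_*^2\le T(v)$. For fixed $\Sigma$ and $|v|$ of order $\ell^{1/2}$, it is below the Bonferroni value $2\ell$ by a constant factor, even if half of all SNPs have an effect.

\section{Discussion}\label{sec:discussion}

For one SNP, the mean of a control function is unknown unless a disease model supplies it, and so the control function is of no use. In a scan, a null SNP reaches a large IPW statistic only by a rare fluctuation. A false discovery at a given place therefore requires many null SNPs with suitable control function means, and the rest of these are visible in the data. The number that can stay hidden is $N_F(v)$. The results concern testing, and do not conflict with the optimality of IPW among regular estimators.

Several limits should be kept in mind. The theory is first order in $\log M$. The constant $L$ and the grouping of subjects were chosen for the proofs, and we have not studied finite-sample performance or an efficient implementation. The number $d$ is fixed, and optimality is relative to the distribution of the $d$ chosen moments; if effects have other components, adding functions may help. Power is averaged over the position of the SNP, which leaves aside external annotation. Finally, (C1) and (C2) exclude unbounded outcomes, very rare variants and substantial population stratification.

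\appendix
\section*{Appendix}
\section{Mathematical derivations}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection{Preliminaries}

Constants $c,C>0$ depend only on the fixed quantities, and $M$ is taken large. We write $x\lesssim y$ for $x\le\exp(C\ell^{1/2})y$. Thus $\kappa\lesssim1$, every power of $\ell$ is $\lesssim1$, and $x\lesssim1$ implies $x/L\to0$.

We use three elementary facts. First, if $|x-x'|\le\Delta$, then
\begin{equation}\label{eq:shift}
\varphi(x')\le M^{-1}+\exp\{\Delta(2\ell)^{1/2}+\Delta^2/2\}\,\varphi(x),
\end{equation}
as is seen by separating the cases $|x'|>(2\ell)^{1/2}$ and $|x'|\le(2\ell)^{1/2}$. So for $1\le\Delta\le\ell^{1/2}$, moving the argument by at most $\Delta$ changes each of $\log(1+\lambda_\Gamma)$, $\log(1+\lambda^0_\Gamma)$ and $\log N_F$ by $O(\Delta\ell^{1/2})$. Second, $(x^{1/2}-y^{1/2})^2$ is jointly convex and homogeneous of degree one. In particular,
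\begin{equation}\label{eq:convex}
\rho\{(1-\delta)\Gamma'+\delta\Gamma,\ \Gamma'\}^2\le\delta\,\rho(\Gamma,\Gamma')^2\qquad(0\le\delta\le1).
\end{equation}
Third, iterating $\sup_{[0,1]}|h|\le\int_0^1(|h|+|h'|)$ gives, for a smooth function $h$ on a unit cube $Q$,
\begin{equation}\label{eq:sobolev}
\sup_Q|h|\le\sum_{\iota\in\{0,1\}^d}\int_Q|\partial^\iota h| .
\end{equation}
We also need a standard consequence of the Wiener chaos decomposition.

\head{Lemma 1}\textit{Let $\zeta_1,\ldots,\zeta_M$ be jointly Gaussian vectors, each with covariance $I$, whose joint covariance matrix has norm at most $\kappa'$. Then $\var\{\sum_jf_j(\zeta_j)\}\le\kappa'\sum_j\var f_j(\zeta_j)$.}

\head{Proof}Center all variables. In the Gaussian Hilbert space that they generate, let $\Pi_j$ be the projection on the span of the coordinates of $\zeta_j$. Then $\sum_j\Pi_j\preceq\kappa'I$. On the $k$th chaos, $k\ge1$, conditional expectation given $\zeta_j$ acts as $\Pi_j^{\otimes k}$ \citep[Chapter 4]{Janson1997}, and $\Pi_j^{\otimes k}\preceq\Pi_j\otimes I^{\otimes(k-1)}$. Hence $\sum_j\|\E(f\mid\zeta_j)\|^2\le\kappa'\|f\|^2$ for every centered $f$. For $f=\sum_jf_j$,
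\[
\|f\|^2=\sum_j\langle f_j,\E(f\mid\zeta_j)\rangle\le\Big(\kappa'\sum_j\|f_j\|^2\Big)^{1/2}\|f\| ,
\]
which is the claim.\qed

\subsection{Proof of Theorem 1}

Choose $\Gamma\in\cG$ with $\rho(\Gamma,MF)\le1$ and $1+\lambda_\Gamma^0(v)\ge N_F(v)/2$. Since $N_F(v)\ge\exp(\ell^{3/4}/2)$, we have
\begin{equation}\label{eq:many}
e^{-b^2/2}\lambda^0_\Gamma(v)\ge\exp(\ell^{3/4}/2)/4 .
\end{equation}
In particular $|b|=O(\ell^{1/2})$. Put $F'=(1-1/L)F+\Gamma/(LM)$. We show that $F'$ cannot be told from $F$, and that under $F'$ a SNP with effect $\theta$ can be mistaken for a null SNP.

\emph{Step 1: the likelihood of one SNP.} Let $\E_0$ refer to the $m$ phenotypes together with the genotypes of one SNP with effect zero. Write $\gamma_i$ and $s_i$ for the values in subject $i$, and in this proof put $Z=(U,V)=m^{-1/2}\sum_i\gamma_is_i$. The likelihood ratio of an effect $\theta'$ is $\Lambda_{\theta'}=\prod_i(1+m^{-1/2}\gamma_i\theta'^Ts_i)$. Let
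\[
\cE=\Big\{|Z|\le2\ell,\ \ \Big\|m^{-1}\sum_i\gamma_i^2s_is_i^T-I\Big\|\le\ell^2m^{-1/2}\Big\}.
\]
Under an effect with $|\theta'|\le\ell$, $Z$ has mean $\theta'$ and $\gamma_i^2s_is_i^T$ has mean $I+O(\ell m^{-1/2})$. By Hoeffding's inequality, $\cE^c$ then has probability at most $Ce^{-c\ell^2}$. On $\cE$, expanding the logarithm gives, for $|\theta'|\le3\ell$,
\begin{equation}\label{eq:lan}
\Lambda_{\theta'}=\frac{\varphi(Z-\theta')}{\varphi(Z)}\big\{1+O(|\theta'|\ell^3m^{-1/2})\big\}.
\end{equation}
Integrate (\ref{eq:lan}) over $|\theta'|\le3\ell$ with respect to Lebesgue measure, and use $\E_0\Lambda_{\theta'}=1$. This gives $\E_0\{1_\cE/\varphi(Z)\}\le C\ell^d$.

\emph{Step 2: replacing $F$ by $F'$.} Put $\Lambda_\Gamma=\int\Lambda_{\theta'}d\Gamma$. By (\ref{eq:lan}) and joint convexity,
\[
\E_01_\cE\Big[\Lambda_\Gamma^{1/2}-\{\lambda_\Gamma(Z)/\varphi(Z)\}^{1/2}\Big]^2\le\frac{C\ell^6}{m}\int|\theta'|^2d\Gamma\le C\ell^8,
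\]
and likewise for $MF$. Combine these bounds with $\rho(\Gamma,MF)\le1$, the last bound of Step 1, and $\E_01_{\cE^c}(\Lambda_\Gamma+\Lambda_{MF})\le CMe^{-c\ell^2}$. We obtain $\E_0(\Lambda_\Gamma^{1/2}-\Lambda_{MF}^{1/2})^2\le C\ell^{d+8}$. By convexity again,
\[
M\,\E_0\big(\Lambda_{F'}^{1/2}-\Lambda_F^{1/2}\big)^2\le C\ell^{d+8}/L\to0 .
\]
Given the phenotypes and $J$, the SNPs are independent, and squared Hellinger distance is subadditive over independent components. So the joint laws of $J$ and the data under $(F,\theta)$ and $(F',\theta)$ differ by $o(1)$ in total variation. It suffices to bound the power against $(F',\theta)$.

\emph{Step 3: comparison with false rejections.} Let $\E'$ refer to the experiment in which all $M$ effects are drawn from $F'$. Under (\ref{eq:sub}), conditioning on $O$ shows that the matrix in (C2) has norm at most $C+C\sum_j|\theta_j|^2/m$. By Markov's inequality this is at most $\ell^3\le\kappa$ with probability tending to one. Hence the probability of a false rejection in this experiment is at most $\alpha+o(1)$.

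Let $\Lambda^0=\int_{\{b'=0\}}\Lambda_{\theta'}dF'$ and $\cE'=\cE\cap\{|Z-\theta|\le\ell^{1/8}\}$. Under the effect $\theta$, the event $\cE'$ has probability tending to one. Define
\[
W_j=1(b_j=0)\,1_{\cE'}\,\frac{\Lambda_\theta}{M\Lambda^0},
\]
where the last two factors are evaluated at SNP $j$. On $\cE'$, (\ref{eq:lan}), (\ref{eq:shift}) and (\ref{eq:many}) give
\[
\frac{\Lambda_\theta}{M\Lambda^0}\le\frac{4L}{e^{-U^2/2}\lambda^0_\Gamma(V)}\le L\exp\{-\ell^{3/4}/2+O(\ell^{5/8})\}\le\frac1L .
\]
Given the phenotypes, the $W_j$ are independent with means at most $1/M$. So $W=\sum_jW_j$ has conditional mean at most $1$ and conditional variance at most $1/L$. The genotypes of SNP $j$, jointly with the event $b_j=0$, have density $\Lambda^0$. Therefore the probability under $(F',\theta)$ that $H_J$ is rejected and $\cE'$ holds at SNP $J$ equals
\[
\E'\sum_jW_j1(H_j\text{ is rejected})\le\E'\{W\,1(\text{a false rejection occurs})\}\le\alpha+o(1)+L^{-1/2}.
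\]
This proves the theorem.\qed

\subsection{Coverage of the confidence set}\label{app:cover}

The IPW estimating function for $\eta_0$ is the gradient of a concave function. By (C1), with probability tending to one this function is uniformly strongly concave near $\eta_0$, and its gradient at $\eta_0$ is $O_p(n^{-1/2})$. So $\eta_0$ and $s$ are estimated at rate $n^{-1/2}$. Together with Hoeffding's inequality for the $\wh\tau_j$, this shows that
\[
\|\wh s-s\|_\infty\le\ell^{1/8}n^{-1/2},\qquad\max_j|\wh\tau_j/\tau_j-1|\le C(\ell/n)^{1/2}
\]
with probability tending to one, uniformly over $\cM$. Here and in Section~\ref{app:thm2} we condition on a Step 1 sample with these properties. We may assume an unlimited supply of further subjects, because $P\{KB>(1-\epsilon)n\}\to0$.

The density of $P$ relative to the population law is bounded. So (C2) gives $\var(\sum_jx_jG_j^k)\le C\kappa|x|^2$ for $k=1,2$. Taking $x_j=\cov\{G_j^k,f(O)\}$ and applying the Cauchy--Schwarz inequality,
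\begin{equation}\label{eq:bessel}
\sum_j\cov\{G_j^k,f(O)\}^2\le C\kappa\var f(O).
\end{equation}
In particular $\sum_j|\theta_j|^2\le C\kappa m$. Let $\wt\theta_j=\E Z_j$. Then
\begin{equation}\label{eq:bias}
\wt\theta_j-\theta_j=m^{1/2}\cov(G_j,\wh s-s)/\wh\tau_j+(\tau_j/\wh\tau_j-1)\theta_j .
\end{equation}
The first term is $O(\ell^{1/8})$. The second is $O\{|\theta_j|(\ell/n)^{1/2}\}$, which is $O(\ell^{1/2})$. By (\ref{eq:bessel}), $\sum_j|\wt\theta_j-\theta_j|^2\lesssim1$.

Let $R_{jl}=\cov(Z_j,Z_l)=\nu\E\psi_{1j}\psi_{1l}^T$. The sample covariance $c_{1j}$ is a sum of $B$ terms, each the product of a centered genotype $G_j-\E G_j$ and a bounded vector that does not depend on $j$. Hence $\|R_{jj}\|\le C$, and the block matrix $(R_{jl})$ has norm at most $C\kappa$.

If $G_j$ and $O$ were independent, $R_{jj}$ would equal $\omega(\tau_j/\wh\tau_j)^2\var(\wh s)=\omega I+o(1)$, where
\[
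\omega=\frac{m}{\nu(B-1)}\in[\epsilon,\,1-3\epsilon].
\]
In general, $\E c_{1j}c_{1j}^T$ is a fixed polynomial in the moments $\E G_j^kf(O)$, where $k\le2$ and $f$ is a product of at most two coordinates of $\wh s$. So $R_{jj}$ differs from its value under independence by at most $C\max_{k,f}|\cov(G_j^k,f)|$. By (\ref{eq:bessel}), the set
\[
\cA=\big\{j:\ \|R_{jj}-\omega I\|\le\epsilon/2,\ \ |\wt\theta_j-\theta_j|\le1\big\}
\]
satisfies $|\cA^c|\lesssim1$. Finally, $Z_j$ is compound Poisson with $|\psi_{kj}|\le Cn^{-1/2}$, so
\begin{equation}\label{eq:mgf}
\log\E\exp\{\xi^T(Z_j-\wt\theta_j)\}\le\tfrac12\,\xi^TR_{jj}\xi\,\exp(C|\xi|n^{-1/2}).
\end{equation}

\head{Lemma 2}\textit{With probability tending to one, uniformly over $\cM$, we have $\max_j|Z_j-\theta_j|\le C\ell^{1/2}$ and $\Gamma_P\in\cC$.}

\head{Proof}The first claim follows from (\ref{eq:bias}), (\ref{eq:mgf}) and a union bound. It implies that $\Gamma_P$ satisfies the third constraint defining $\cC$. The second constraint holds because $C\kappa\le L$. It remains to check the first. Write $\lambda=\lambda_{\Gamma_P}$.

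Put $\Psi_j(\xi)=\prod_{k\le K}(1+\ii\xi^T\psi_{kj})$. Fourier inversion gives
\begin{equation}\label{eq:fourier}
\wh\varphi_j(z)=(2\pi)^{-d/2}\int e^{-\ii\xi^Tz}\varphi(\xi)\Psi_j(\xi)\,d\xi .
\end{equation}
Because $K$ is Poisson, the following identities are exact:
\[
\E\Psi_j(\xi)=\exp(\ii\xi^T\wt\theta_j),\qquad
\E\Psi_j(\xi)\Psi_l(\xi')=\exp\big(\ii\xi^T\wt\theta_j+\ii\xi'^T\wt\theta_l-\xi^TR_{jl}\xi'\big).
\]
Let $(\zeta_j)$ be jointly Gaussian with means $\wt\theta_j$ and covariances $R_{jl}$. The processes $\exp(\ii\xi^T\zeta_j+\xi^TR_{jj}\xi/2)$ have these same first and second moments. If $\|R_{jj}\|\le1-\epsilon$, then $\varphi(\xi)\{\E|\Psi_j(\xi)|^2\}^{1/2}\le\exp(-\epsilon|\xi|^2/2)$. For such $j$, the integral (\ref{eq:fourier}) and its derivatives converge absolutely in mean square, and $\E\sup_z|\wh\varphi_j(z)|\le C$. It follows that the functions $\wh\varphi_j(z)$, $j\in\cA$, and their derivatives have the same means and covariances as $\chi_j(z-\zeta_j)$ and their derivatives, where
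\[
\chi_j(x)=\det(I-R_{jj})^{-1/2}\exp\{-x^T(I-R_{jj})^{-1}x/2\}.
\]
We have $\E\chi_j(z-\zeta_j)=\varphi(z-\wt\theta_j)$, and $(\partial^\iota\chi_j)^2\le C\chi_j$ for $\iota\in\{0,1\}^d$. Also $R_{jj}\succeq\epsilon I/2$ on $\cA$, so Lemma 1 applies to the standardized $\zeta_j$ with $\kappa'=C\kappa$. Thus $h(z)=\sum_{j\in\cA}\{\wh\varphi_j(z)-\varphi(z-\wt\theta_j)\}$ satisfies
\[
\E\{\partial^\iota h(z)\}^2\le C\kappa\sum_{j\in\cA}\varphi(z-\wt\theta_j).
\]
By (\ref{eq:shift}), the right side is $\lesssim1+\inf_Q\lambda$ for $z$ in a unit cube $Q$. Apply (\ref{eq:sobolev}) on $O(\ell^d)$ cubes that cover $\{|z|\le2\ell\}$. This gives
\begin{equation}\label{eq:sup}
\E\sup_{|z|\le2\ell}\frac{|h(z)|}{1+\lambda(z)^{1/2}}\lesssim1 .
\end{equation}

For $j\in\cA$, the mean value theorem gives $|\varphi(z-\wt\theta_j)-\varphi(z-\theta_j)|\le C|\wt\theta_j-\theta_j|\,\varphi(z-\theta_j)^{1/2}$. By the Cauchy--Schwarz inequality, the sum of these errors is $\lesssim\lambda(z)^{1/2}$.

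The matrix $\sum_k\psi_{kj}\psi_{kj}^T$ is compound Poisson with mean $R_{jj}$ and jumps of size $O(1/n)$. It is therefore within $\epsilon/2$ of $R_{jj}$ for all $j$, except with probability $CMe^{-cn}$. On that event,
\[
\cA\subseteq\wh\cA\subseteq\cA^+=\{j:\|R_{jj}\|\le1-\epsilon\}.
\]
The SNPs outside $\cA$ then contribute an error of at most $|\cA^c|+\sum_{j\in\cA^+\setminus\cA}\sup_z|\wh\varphi_j(z)|$, whose expectation is $\lesssim1$.

By Markov's inequality, with probability tending to one, $|\wh\lambda-\lambda|\le(L/2)(1+\lambda^{1/2})$ on $\{|z|\le2\ell\}$. Separating the cases $\lambda\ge1$ and $\lambda<1$ gives $|\wh\lambda^{1/2}-\lambda^{1/2}|\le L$ there.\qed

\subsection{Proof of Theorem 2}\label{app:thm2}

(a) First consider a null SNP outside $\cA$. As $b_j=0$, (\ref{eq:bias}) gives $\E U_j=O(\ell^{1/8})$. Rejection requires $|U_j|\ge\ell^{1/3}$, which by (\ref{eq:mgf}) has probability at most $2\exp(-c\ell^{2/3})$. Since $|\cA^c|\lesssim1$, these SNPs contribute $o(1)$ to the error rate.

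For $j\in\cA$ and $|\xi|\le2\ell$, the right side of (\ref{eq:mgf}) is at most $(1-2\epsilon)|\xi|^2/2$. Chernoff's bound gives, for every unit vector $y$ and every $x\ge0$,
\begin{equation}\label{eq:tail}
P\{y^T(Z_j-\theta_j)\ge x-d^{1/2}\}\le C\exp\Big\{-\frac{x^2}{2(1-\epsilon)}\Big\}+Ce^{-\ell^2/2}.
\end{equation}
Here the bounded shifts are absorbed by passing from $1-2\epsilon$ to $1-\epsilon$, and the last term covers $x>\ell$.

If $\Gamma_P\in\cC$, then $\wh N\ge1+\lambda^0_{\Gamma_P}$. A rejected SNP then either has $U_j^2\ge2(1-\epsilon)\log(LM)$, or has $Z_j$ in the nonrandom set
\[
\mathcal R=\big\{(u,v):\ |u|\le\ell,\ |v|\le\ell,\ u^2\ge2(1-\epsilon)\log[L\{1+\lambda_{\Gamma_P}^0(v)\}]\big\}.
\]
By (\ref{eq:tail}), the first alternative occurs for some null $j\in\cA$ with probability at most $C/L$. Cover $\mathcal R$ by $O(\ell^d)$ unit cubes $Q$, each containing a point $z=(u,v)$ of $\mathcal R$. Use (\ref{eq:tail}) with $x=|z-\theta_j|$ and with $y$ in the direction of $z-\theta_j$. For a null SNP, $x^2=u^2+|v-v_j|^2$. Hence
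\[
\sum_{j\in\cA:\,b_j=0}P(Z_j\in Q)\le C\exp\Big\{-\frac{u^2}{2(1-\epsilon)}\Big\}\lambda^0_{\Gamma_P}(v)+CMe^{-\ell^2/2}\le\frac CL .
\]
Since $\ell^d/L\to0$, Lemma 2 completes the proof of (a).

(b) Work on the event of Lemma 2. No $|Z_j|$ exceeds $\ell/2$, so every $\Gamma\in\cC$ is supported in $\{|\theta|\le\ell\}$ and has $\lambda_\Gamma\le1$ on $\{|z|>2\ell\}$. Thus $\rho(\Gamma,\Gamma_P)\le2L$ and $\rho(\Gamma,MF)\le3L$. With $\delta=1/(9L^2)$, the measure $(1-\delta)MF+\delta\Gamma$ belongs to $\cG$, and by (\ref{eq:convex}) it is feasible in (\ref{eq:N}). Therefore $\wh N(v)\le9L^2N_F(v)$ for $|v|\le\ell$.

For the given $j$, (\ref{eq:bias}) and Chebyshev's inequality show that $|Z_j-\theta_j|\le C\ell^{1/8}$ with probability tending to one. By (\ref{eq:shift}), the right side of (\ref{eq:rule}) is then at most $2(1-\epsilon)\log N_F(v_j)+O(\ell^{2/3})$. The assumption on $b_j$, with $N_F\le M+1$, gives $U_j^2\ge2(1-\epsilon)\log N_F(v_j)+\ell^{3/4}-O(\ell^{5/8})$. So $H_j$ is rejected.\qed

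\subsection{Proof of Corollary 1}

Theorem 1, applied along subsequences, shows that $2\log N_F(v)<b^2+\ell^{3/4}$ for all large $M$. Since $b^2\ge\ell^{4/5}$,
\[
2(1-\epsilon)\log N_F(v)+\ell^{3/4}\le(1-\epsilon)b^2+2\ell^{3/4}\le b^2 .
\]
As in Step 3 of the proof of Theorem 1, the random law (\ref{eq:sub}) belongs to $\cM$ with probability tending to one. By Theorem 2(b), it remains to show that it follows $F$ with probability tending to one.

If all $M$ effects are drawn from $F$, then $h=\lambda_{\Gamma_P}-\lambda_{MF}$ is a sum of independent centered terms. Since $(\partial^\iota\varphi)^2\le C\varphi$, we have $\E(\partial^\iota h)^2\le C\lambda_{MF}$. So (\ref{eq:sup}) holds with $\lambda=\lambda_{MF}$. Replacing one effect by $\theta$ changes $h$ by at most one. On $\{|z|>2\ell\}$ both intensities are at most one. Markov's inequality now gives $\rho(\Gamma_P,MF)\le L$ with probability tending to one.\qed

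\subsection{Proof of Theorem 3}

Let $\Gamma$ be feasible in (\ref{eq:N}), and write $\lambda=\lambda_{MF}$. Then $\lambda_\Gamma\le2+2\lambda$ and $|\lambda_\Gamma-\lambda|\le1+2\lambda^{1/2}$. Put
\[
I(\Gamma)=e^{-b^2/2}\lambda^0_\Gamma(v)=\int_{\{b'=0\}}\varphi(\theta-\theta')\,d\Gamma(\theta').
\]
Since $\bar b\ne0$, the effect $\theta$ is discoverable if $I(\Gamma)\le M^{-c}$ for all feasible $\Gamma$. It is undiscoverable if $I(\Gamma)\ge M^c$ for one.

\emph{Sufficiency in (a).} We have $\lambda_\Gamma^0(v)\le\lambda_\Gamma(0,v)\le2+2M\varphi(v)+2M^\sigma$. Hence $I(\Gamma)\le2M^{1-|\bar\theta|^2}+4M^{\sigma-\bar b^2}$.

\emph{Sufficiency in (b).} Split $I(\Gamma)=I_1+I_2$ according as $|w^T\theta'|<1$ or $|w^T\theta'|\ge1$. Let $\mu=t^T\theta=b/r^{1/2}$ and $z'=\theta-\mu t$. By (\ref{eq:split}), a null $\theta'$ with $|w^T\theta'|<1$ has $|t^T\theta'|\le C$. Also $|\theta-\theta'|^2=|z'-\theta'|^2+\mu^2-2\mu t^T\theta'$. Therefore
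\[
I_1\lesssim e^{-\mu^2/2}\lambda_\Gamma(z')\le2M^{1-|\bar\theta|^2}+4M^{\sigma-\bar b^2/r}.
\]
For $I_2$, let $q=(1-r)/(1+r)$ and $z=(-qb,v)=\theta-(1+q)be_1$. We use the identity
\begin{equation}\label{eq:cosh}
\frac12\sum_\pm\frac{\varphi(z)}{\varphi(z\pm w)}\lambda_\Gamma(z\pm w)-\lambda_\Gamma(z)=\int\varphi(z-\theta')\{\cosh(w^T\theta')-1\}\,d\Gamma(\theta').
\end{equation}
With $MF$ in place of $\Gamma$, the right side is at most $M^{-\sigma/2}\min\{M^\sigma,\lambda(z)\}\le\lambda(z)^{1/2}$. Since $|z|=O(\ell^{1/2})$, the ratios on the left are $\lesssim1$. By (\ref{eq:shift}), the left sides for $\Gamma$ and $MF$ therefore differ by $\lesssim1+\lambda(z)^{1/2}$. The integrand in (\ref{eq:cosh}) is nonnegative, and so
\[
\int_{\{|w^T\theta'|\ge1\}}\varphi(z-\theta')\,d\Gamma\lesssim1+\lambda(z)^{1/2}.
\]
As $w^Tz=-(1+q)(1-r)^{1/2}b$, we have
\[
\lambda(z)\lesssim M\varphi(z)+M^\sigma\exp\{-(1+q)^2(1-r)b^2/2\}.
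\]
For every null $\theta'$, including zero, $\varphi(\theta-\theta')=\exp\{-(1-q^2)b^2/2\}\varphi(z-\theta')$. Moreover, $(1-q^2)/2+(1+q)^2(1-r)/4=1/(1+r)$. Together these give
\[
I_2\lesssim M^{-(1-q^2)\bar b^2}+M^{(1-|\bar\theta|^2)/2}+M^{\sigma/2-2\bar b^2/(1+r)}.
\]
Under the stated inequalities, every exponent in the bounds on $I_1$ and $I_2$ is negative.

\emph{Necessity.} Let $MF$ put mass $M^\sigma/2$ at a point $\theta^\circ$ of norm $O(\ell^{1/2})$, and the rest at zero. This is an architecture because $M^\sigma\le m$. In the first three cases below we take $\Gamma=MF$.
\begin{enumerate}
\item If $|\bar\theta|<1$, take $\theta^\circ=0$. Then $I(\Gamma)=M^{1-|\bar\theta|^2}$.
\item In (a), if $\bar b^2<\sigma$, take $\theta^\circ=(0,v)$. Then $I(\Gamma)\ge M^{\sigma-\bar b^2}/2$.
\item In (b), if $\bar b^2<r\sigma$, take $\theta^\circ=z'$, which is null and lies in $\cV$. Then $I(\Gamma)\ge M^{\sigma-\bar b^2/r}/2$.
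\end{enumerate}
The remaining case is $\bar b^2<\sigma(1+r)/4$ in (b). Put
\[
\theta^\circ=\theta-\frac{2r^{1/2}b}{1+r}\,t\in\cV,\qquad\Delta=\frac{(1-r)^{1/2}b}{1+r},\qquad\theta^\dagger=\theta^\circ-\Delta w .
\]
By (\ref{eq:split}), $\theta^\dagger$ is null. Obtain $\Gamma\in\cG$ from $MF$ by moving mass $k=M^{\sigma/2}e^{-\Delta^2/2}/3$ from $\theta^\circ$ to $\theta^\dagger$. Completing the square gives $\sup_x\varphi(x-\theta^\dagger)/\varphi(x-\theta^\circ)^{1/2}=e^{\Delta^2/2}$. Hence
\[
\rho(\Gamma,MF)\le\sup\frac{|\lambda_\Gamma-\lambda|}{\lambda^{1/2}}\le\frac{k(e^{\Delta^2/2}+1)}{(M^\sigma/2)^{1/2}}<1 .
\]
Finally, $\Delta^2+|\theta-\theta^\dagger|^2=2b^2/(1+r)$. So $I(\Gamma)\ge k\varphi(\theta-\theta^\dagger)=M^{\sigma/2-2\bar b^2/(1+r)}/3$, and this exponent is positive.\qed

\subsection{Proof of Corollary 2}

If $r\ge1/3$, the maximum in Theorem 3(b) is $r$. Then $\bar b^2>r$ implies both $\bar b^2>r\sigma$ and $|\bar\theta|^2\ge\bar b^2/r>1$. Necessity uses only cases 1 and 3 above, where $\Gamma=MF$ is supported in $\cV$. The proof of Theorem 1 applies to any feasible $\Gamma$ that satisfies (\ref{eq:many}). For $\Gamma=MF$ we have $F'=F$, so it invokes error control only for effects in $\cV$.

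If $r<1/3$, $\sigma=1$ and $\theta$ is parallel to $t$, then $|\bar\theta|^2=\bar b^2/r$. The boundary is $\bar b^2=(1+r)/4$, compared with $r$ for the model-based test and $1$ for IPW.\qed

\subsection{Proof of Theorem 4}

Let $y=(I+S)^{-1}v$, $x=(u_*,y)$ and $z=(u_*,v)$. Then $\Sigma x=(0,Sy)$, and so $(I+\Sigma)x=z$ and $z^T(I+\Sigma)^{-1}z=u_*^2+v^Ty$. Conditioning the normal distribution on $|\theta|\le\ell/4$ at most doubles its density. For feasible $\Gamma$, therefore,
\[
\lambda^0_\Gamma(v)\le e^{u_*^2/2}\lambda_\Gamma(z)\le2e^{u_*^2/2}+2M\varphi(v)+2M^\sigma e^{-v^Ty/2}.
\]
This is the upper bound.

For the lower bound, the atom at zero gives $N_F(v)\ge1+M\varphi(v)/2$. Next let $\theta^\circ=(0,Sy)$. Then $|\theta^\circ|\le|v|$ and $\theta^{\circ T}\Sigma^{-1}\theta^\circ=y^TSy$. On the cube $\theta^\circ+[-1,1]^d$, the measure $MF$ thus dominates a uniform measure of mass $k\gtrsim M^\sigma\exp(-y^TSy/2)$. In this component, replace the uniform distribution of the first coordinate by the Gauss--Legendre rule with $2h+1$ nodes, where $h=\lceil\ell\rceil$. Call the resulting measure $\Gamma$. It belongs to $\cG$.

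The rule is exact for polynomials of degree at most $4h+1$. The derivative of $e^{-u^2/2}$ of even order $i$ is bounded by $(i-1)!!\le(i!)^{1/2}$. Taylor's theorem gives $|\lambda_\Gamma-\lambda_{MF}|\le2M\{(4h+2)!\}^{-1/2}\le1$, and so $\Gamma$ is feasible. The rule has a node at zero. In terms of the Legendre polynomials $P_i$, which are bounded by one, its probability is $\{\sum_{i=0}^{2h}(2i+1)P_i(0)^2\}^{-1}\ge(2h+1)^{-2}$. Since $v-Sy=y$,
\[
\lambda^0_\Gamma(v)\gtrsim k\,\varphi(y)\gtrsim M^\sigma\exp(-v^Ty/2),
\]
which completes the lower bound.\qed

\end{document}
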